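\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bfx}{\mathbf{x}}
\newcommand{\oP}{\overline{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tE}{\widetilde{\mathrm{E}}}

\begin{document}

\begin{frontmatter}

\title{System signatures under proportional hazards: Sharp inequalities and extremal systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which probability signatures can occur for a semicoherent system of $n$ independent components with proportional hazards, such as Weibull components with a common shape parameter. For this model we find the best possible inequality between any two tail sums of the signature. It is an analogue of the Kruskal--Katona theorem for weighted sampling without replacement, and it does not involve the weights. We deduce a sharp bound on the variance of the number of failures needed to stop the system, given its mean. We also show that, in the same model, the largest squared distance from a structure function to its best symmetric approximation, weighted by the relative quality function, lies between $(3-2\sqrt2)(n-1)$ and $(3-2\sqrt2)n$.
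\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $n\geqslant 2$ and let $\phi\colon\{0,1\}^n\to\{0,1\}$ be the structure function of a \emph{semicoherent system}, so that $\phi$ is nondecreasing and nonconstant. Suppose that the component lifetimes $X_1,\ldots,X_n$ have no ties, and write $X_{1:n}<\cdots<X_{n:n}$ for their order statistics. The system lifetime is then $X_{N:n}$ for some random index $N$. The distribution $\mathbf{p}=(p_1,\ldots,p_n)$ of $N$ is the \emph{probability signature} of the system. For i.i.d.\ lifetimes it is the signature of Samaniego \cite{Sam85}.

Marichal and Mathonet \cite{MarMat11} expressed $\mathbf{p}$ through the \emph{relative quality function} $q$, whose value $q(S)$ is the probability that the components in $S$ outlive all the others. In terms of tail sums, their formula reads
\begin{equation}\label{eq:tail}
\oP_k=\Pr(N>k)=\sum_{|S|=n-k}q(S)\,\phi(S).
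\end{equation}
They also characterized the functions $q$ that come from independent Weibull lifetimes with a common shape parameter. This suggests a companion question: \emph{what does that model impose on $\mathbf{p}$, when both the structure and the scale parameters are arbitrary?}

Independence alone imposes nothing (Remark~\ref{rem:scope}(a)), so any restriction must come from the common shape. The relevant property is that of \emph{proportional hazards}. By this we mean that the lifetimes are independent and
\begin{equation}\label{eq:ph}
\Pr(X_i>t)=e^{-\lambda_iR(t)},
\end{equation}
where the \emph{rates} $\lambda_i$ are positive and $R$ is an increasing bijection of $[0,\infty[$. The Weibull case is $R(t)=t^{\alpha}$. Under (\ref{eq:ph}) the components fail in the order of a weighted sample without replacement, also known as a successive or Plackett--Luce sample.

For equal rates the question has been answered. Ross, Shahshahani, and Weiss \cite{RosShaWei80} proved that $N$ has an increasing failure rate on average, that is,
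\begin{equation}\label{eq:ifra}
\oP_l\leqslant(\oP_k)^{l/k}\qquad(1\leqslant k<l\leqslant n-1);
\end{equation}
see also Bollob\'as and Thomason \cite{BolTho87}. D'Andrea and De Sanctis \cite{DAnDeS15} later described all the signatures by means of the Kruskal--Katona theorem. For unequal rates this counting theorem no longer applies. Inequality (\ref{eq:ifra}) survives, as a consequence of the theorem of Brown and Chaganty \cite{BroCha83} on first passage times of monotone Markov chains, and it is the strongest earlier bound on $\oP_l$ in terms of $\oP_k$ that we know for arbitrary structures and rates. Other comparison results for successive sampling deal with inclusion probabilities \cite{Yu12} or with sums of sampled values \cite{BenPerSal18}.

To state our answer, we use a \emph{reference system} with parameter $\theta\in\left]0,\infty\right[$. It has structure $\phi(\bfx)=x_n$ and rates $\lambda_1=\cdots=\lambda_{n-1}=1$ and $\lambda_n=\theta$. Its tail sums are
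\begin{equation}\label{eq:B}
B_k(\theta)=\prod_{j=1}^k\frac{n-j}{n-j+\theta}\qquad(0\leqslant k\leqslant n-1).
\end{equation}
For $1\leqslant k\leqslant n-1$, the function $B_k$ extends to a decreasing bijection from $[0,\infty]$ onto $[0,1]$. Any system therefore determines numbers $\theta_k\in[0,\infty]$ through the equations
$$
B_k(\theta_k)=\oP_k.
$$

In this paper we prove that every semicoherent system with proportional hazards satisfies
$$
\theta_1\leqslant\theta_2\leqslant\cdots\leqslant\theta_{n-1},
$$
and we determine when two of these numbers share a finite positive value (Theorem~\ref{thm:main}). This gives the exact set of pairs $(\oP_k,\oP_l)$ that occur in the open unit square (Corollary~\ref{cor:range}). The gain over (\ref{eq:ifra}) can be large. If $n=100$ and $\oP_{50}=1/2$, then (\ref{eq:ifra}) bounds $\oP_{99}$ by about $0.25$, whereas the true maximum is $0.01$. We then show that the reference system makes $N$ as dispersed as possible for a given mean in $\left]1,n\right[$ (Corollary~\ref{cor:convex}). Finally, still under proportional hazards, we find the worst case of the least squares problem that was used in \cite{MarMat11} to interpret $\mathbf{p}$ (Theorem~\ref{thm:ls}).

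We write $[n]=\{1,\ldots,n\}$ and identify each subset of $[n]$ with its indicator vector. We abbreviate $S\setminus\{i\}$ to $S-i$, and we set $\lambda(S)=\sum_{i\in S}\lambda_i$ and $y^+=\max(y,0)$.

\section{Sharp inequalities}

Assume (\ref{eq:ph}). Replacing $X_i$ with $R(X_i)$ does not change the order of the failures, so we may take the lifetimes to be exponential. Let $A_j$ be the set of components still working after the $j$th failure. By lack of memory, $A_0=[n],A_1,\ldots,A_n$ is a Markov chain that moves from $S$ to $S-i$ with probability
$$
w_i(S)=\lambda_i/\lambda(S)\qquad(i\in S).
$$
For $|S|=n-j$ we have $\Pr(A_j=S)=q(S)>0$.

Our plan is to condition this chain on the survival of the system and to measure how much each step is distorted. Two features of the argument have precedents. Splitting a logarithmic probability into successive conditional terms is the basis of the entropy proof by Chao and Yu \cite{ChaYu24} of Lov\'asz's form of the Kruskal--Katona theorem. Identity (\ref{eq:mart}) below is a discrete counterpart of the martingale property of the F\"ollmer drift (see Lehec \cite{Leh13}). The additional ingredient is a measure of distortion, defined as the maximum of two quantities, whose mean cannot decrease from one step to the next. It relies on the following inequality.

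\begin{lemma}\label{lemma:alg}
Let $m\geqslant 1$, let $w_1,\ldots,w_{m+1}$ be positive numbers with sum $1$, and let $y_1,\ldots,y_{m+1}\geqslant-1$ satisfy
$$
\sum_iw_iy_i=0,\qquad v=\sum_iw_iy_i^2>0,\qquad\sum_iy_i^+\leqslant mv.
$$
Then the number
\begin{equation}\label{eq:K}
K=\sum_iw_i^2(1+y_i)(v+y_i^2)
\end{equation}
is at least $v/m$.
\end{lemma}

\begin{proof}
For $y\geqslant-1$ define
$$
\tau(y)=\frac{v(1+y)^2}{(1+v)(v+y^2)}=\frac{v(1+y)^2}{v(1+y)^2+(y-v)^2}.
$$
The second form shows that $0\leqslant\tau\leqslant 1$. It also shows that $\tau$ decreases on $[v,\infty[$, because $(y-v)/(1+y)$ is nonnegative and increasing there.

Let $a=\max_iy_i$ and $-b=\min_iy_i$, so that $a>0$ and $0<b\leqslant 1$. We have
$$
0\leqslant\sum_iw_i(a-y_i)(y_i+b)=ab-v,
$$
which is the Bhatia--Davis inequality. Hence $a\geqslant v/b\geqslant v$, and
$$
\tau(a)\leqslant\tau(v/b)=\frac{(b+v)^2}{(1+v)(v+b^2)}=1-\tau(-b).
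$$
Two of the $m+1$ numbers $\tau(y_i)$ thus have sum at most $1$, and so $\sum_i\tau(y_i)\leqslant m$. It follows that
$$
\sum_i(1+y_i)\,\tau(y_i)\leqslant\sum_i\tau(y_i)+\sum_iy_i^+\leqslant m(1+v).
$$
Since $\sum_iw_i(1+y_i)^2=1+v$, the Cauchy--Schwarz inequality gives
$$
(1+v)^2\leqslant K\sum_i\frac{(1+y_i)^3}{v+y_i^2}=K\,\frac{1+v}{v}\sum_i(1+y_i)\,\tau(y_i)\leqslant K\,\frac{m(1+v)^2}{v},
$$
as required.
\end{proof}

Now fix $l\in[n-1]$. For $|S|\geqslant n-l$, let $h(S)$ be the probability that $\phi(A_l)=1$ given that the chain passes through $S$. Then $h([n])=\oP_l$, we have $h(S)=\phi(S)$ for $|S|=n-l$, and
\begin{equation}\label{eq:harm}
h(S)=\sum_{i\in S}w_i(S)\,h(S-i)\qquad(|S|>n-l).
\end{equation}
Call $S$ \emph{admissible} if $|S|>n-l$ and $h(S)>0$. For such a set and for $i\in S$, put
$$
y_i(S)=\frac{h(S-i)}{h(S)}-1,\qquad\nu_i(S)=w_i(S)\big(1+y_i(S)\big).
$$
By (\ref{eq:harm}) we have $\sum_iw_i(S)y_i(S)=0$ and $\sum_i\nu_i(S)=1$. Finally, define
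$$
v(S)=\sum_{i\in S}w_i(S)\,y_i(S)^2,\qquad M(S)=\max\Big\{(|S|-1)\,v(S),\ \sum_{i\in S}y_i(S)^+\Big\}.
$$

\begin{lemma}\label{lemma:sub}
Let $S$ be admissible with $|S|\geqslant n-l+2$, and let $J=\{j\in S:h(S-j)>0\}$. Then
$$
M(S)\leqslant\sum_{j\in J}\nu_j(S)\,M(S-j).
$$
\end{lemma}

\begin{proof}
Put $m=|S|-1$ and omit the argument $S$ from $w_i$, $y_i$, $\nu_i$, and $v$. Note that $\nu_j=0$ for $j\notin J$. For $i\in S$, applying (\ref{eq:harm}) to $S-i$ and to $S$ gives
\begin{align*}
\sum_{j\in S-i}w_j\big(h(S-i-j)-h(S-j)\big)&=(1-w_i)\,h(S-i)-\big(h(S)-w_i\,h(S-i)\big)\\
&=h(S-i)-h(S).
\end{align*}
The terms with $j\notin J$ vanish, since $h(S-j)=0$ forces $h(S-i-j)=0$ by (\ref{eq:harm}). Dividing by $h(S)$, we get
\begin{equation}\label{eq:mart}
y_i=\sum_{j\in J\setminus\{i\}}\nu_j\,y_i(S-j).
\end{equation}
Taking positive parts and summing over $i$, we obtain
$$
\sum_{i\in S}y_i^+\leqslant\sum_{j\in J}\nu_j\sum_{i\in S-j}y_i(S-j)^+\leqslant\sum_{j\in J}\nu_j\,M(S-j).
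$$
This proves the lemma when $\sum_iy_i^+\geqslant mv$.

We next derive an inequality that holds in all cases. Multiplying (\ref{eq:mart}) by $w_iy_i$ and summing over $i$ yields
\begin{equation}\label{eq:cov}
v=\sum_{j\in J}\nu_j(1-w_j)\sum_{i\in S-j}w_i(S-j)\,y_i\,y_i(S-j).
\end{equation}
With respect to the probabilities $w_i(S-j)=w_i/(1-w_j)$ on $S-j$, the function $i\mapsto y_i(S-j)$ has mean $0$ and variance $v(S-j)$. The function $i\mapsto y_i$ has variance $d_j/(1-w_j)^2$, where
$$
d_j=(1-w_j)(v-w_jy_j^2)-w_j^2y_j^2=v-w_j(v+y_j^2).
$$
The inner sum in (\ref{eq:cov}) is the covariance of these two functions. Therefore $v\leqslant\sum_{j\in J}\nu_j\sqrt{d_j\,v(S-j)}$. Moreover $\sum_{j\in J}\nu_jd_j=v-K$, with $K$ as in (\ref{eq:K}). By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:key}
v^2\leqslant(v-K)\sum_{j\in J}\nu_j\,v(S-j).
\end{equation}

Suppose now that $\sum_iy_i^+<mv$. Then $v>0$, and Lemma~\ref{lemma:alg} gives $v-K\leqslant v(m-1)/m$. By (\ref{eq:key}),
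$$
M(S)=mv\leqslant\sum_{j\in J}\nu_j\,(m-1)\,v(S-j)\leqslant\sum_{j\in J}\nu_j\,M(S-j),
$$
which settles the remaining case.
\end{proof}

We can now bound each coordinate of the signature from below in terms of the tail that follows it.

\begin{proposition}\label{prop:iso}
For a semicoherent system with proportional hazards and every $l\in[n-1]$ such that $\oP_l>0$, we have
$$
p_l\geqslant\frac{\theta_l}{n-l}\,\oP_l.
$$
\end{proposition}

\begin{proof}
Put $\eta=(n-l)\,p_l/\oP_l$. We condition on the event $\phi(A_l)=1$ and denote the resulting expectation by $\tE$. The conditioned chain $A_0,\ldots,A_l$ moves from $S$ to $S-i$ with probability $\nu_i(S)$, and it passes through $S$ with probability $q(S)h(S)/\oP_l$. In particular, $A_0,\ldots,A_{l-1}$ are admissible.

Let $S$ be admissible with $|S|=n-l+1$, and let $L=\{i\in S:\phi(S-i)=1\}$. Then $\sum_{i\in L}w_i(S)=h(S)$, and $y_i(S)$ equals $1/h(S)-1$ on $L$ and $-1$ elsewhere. Hence $v(S)=1/h(S)-1$ and $\sum_iy_i(S)^+=|L|\,v(S)$. Either $|L|\leqslant n-l$, or $L=S$ and $v(S)=0$. In both cases
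$$
M(S)=(n-l)\,\frac{1-h(S)}{h(S)}.
$$
Since $\phi$ is nondecreasing, we have $h\leqslant\phi$ on all sets of size $n-l+1$, and $\phi=1$ on the admissible ones. Consequently,
$$
\tE\,M(A_{l-1})\leqslant\frac{n-l}{\oP_l}\sum_{|S|=n-l+1}q(S)\big(\phi(S)-h(S)\big)=\frac{n-l}{\oP_l}\,(\oP_{l-1}-\oP_l)=\eta.
$$
By Lemma~\ref{lemma:sub}, it follows that
$$
(n-j)\,\tE\,v(A_{j-1})\leqslant\tE\,M(A_{j-1})\leqslant\eta\qquad(1\leqslant j\leqslant l).
$$

Set $U_j=h(A_j)/h(A_{j-1})$ for $1\leqslant j\leqslant l$. Along the conditioned chain these variables are positive, their product is $1/\oP_l$, and
\begin{equation}\label{eq:U}
\tE(U_j\mid A_{j-1}=S)=\sum_{i\in S}w_i(S)\big(1+y_i(S)\big)^2=1+v(S).
\end{equation}
Jensen's inequality now gives
\begin{equation}\label{eq:jensen}
-\log\oP_l=\sum_{j=1}^l\tE\log U_j\leqslant\sum_{j=1}^l\log\tE\,U_j\leqslant\sum_{j=1}^l\log\Big(1+\frac{\eta}{n-j}\Big).
\end{equation}
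This says that $B_l(\theta_l)\geqslant B_l(\eta)$, that is, $\theta_l\leqslant\eta$.
\end{proof}

\begin{theorem}\label{thm:main}
For every semicoherent system with proportional hazards, we have $\theta_1\leqslant\cdots\leqslant\theta_{n-1}$. Equivalently,
\begin{equation}\label{eq:main}
\oP_l\leqslant B_l\big(B_k^{-1}(\oP_k)\big)\qquad(1\leqslant k<l\leqslant n-1).
\end{equation}
Moreover, for such $k,l$ and for $\theta\in\left]0,\infty\right[$, we have $\theta_k=\theta_l=\theta$ if and only if there are $c\in[n]$ and $\rho>0$ such that
\begin{enumerate}
\item[(i)] $\lambda_c=\theta\rho$ and $\lambda_i=\rho$ for every $i\neq c$;
\item[(ii)] $\phi(\bfx)=x_c$ whenever $n-l\leqslant|\bfx|\leqslant n-k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $2\leqslant l\leqslant n-1$. If $\oP_l=0$, then $\theta_l=\infty\geqslant\theta_{l-1}$. Otherwise Proposition~\ref{prop:iso} gives
\begin{equation}\label{eq:step}
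\oP_{l-1}=\oP_l+p_l\geqslant B_l(\theta_l)\Big(1+\frac{\theta_l}{n-l}\Big)=B_{l-1}(\theta_l),
\end{equation}
and again $\theta_{l-1}\leqslant\theta_l$.

If (i) and (ii) hold, then by (\ref{eq:tail}) the sums $\oP_k$ and $\oP_l$ are those of the reference system, so $\theta_k=\theta_l=\theta$.

Conversely, suppose that $\theta_k=\theta_l=\theta$. Then $\theta_j=\theta$ for $k\leqslant j\leqslant l$. Equality holds in (\ref{eq:step}), so $\eta=\theta$, and hence equality holds throughout (\ref{eq:jensen}). By strict concavity of the logarithm, $U_j=1+\theta/(n-j)$ on every path of the conditioned chain.

We use this for $j=1$ and $j=2$, with the notation of the proof of Lemma~\ref{lemma:sub} for $S=[n]$ and $m=n-1$. Together with (\ref{eq:U}), it shows that $v=\theta/m$ and that
$$
y_i=v,\qquad v(S-i)=\frac{\theta}{m-1}\qquad(i\in J).
$$
Inequality (\ref{eq:key}) then gives $K\leqslant v/m$. Since $y_i=-1$ outside $J$, we have $K=v\sum_{i\in J}\nu_i^2$, and so $\sum_{i\in J}\nu_i^2\leqslant 1/m$. But $\sum_{i\in J}\nu_i=1$, and $|J|\leqslant m$ because $\sum_iw_iy_i=0$. Therefore $J=[n]-c$ for some $c$, and $\nu_i=1/m$ on $J$. Thus $w_i=1/(m+\theta)$ for $i\neq c$, which is (i).

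By (i), the function $\bfx\mapsto x_c$ has $q$-weighted mean $B_j(\theta)$ on the level $|\bfx|=n-j$. For $k\leqslant j\leqslant l$, so does $\phi$. Since $h([n]-c)=0$, we have $\phi(\bfx)\leqslant x_c$ on the level $|\bfx|=n-l$. As $q>0$, the two functions coincide on that level. Monotonicity of $\phi$ then gives $\phi(\bfx)\geqslant x_c$ on all higher levels, and comparing the means once more yields (ii).
\end{proof}

The next result shows that, for two tail sums in $\left]0,1\right[$, there is no other constraint.

\begin{corollary}\label{cor:range}
Let $1\leqslant k<l\leqslant n-1$ and $a,b\in\left]0,1\right[$. There is an $n$-component semicoherent system with proportional hazards such that $(\oP_k,\oP_l)=(a,b)$ if and only if $b\leqslant B_l(B_k^{-1}(a))$.
\end{corollary}

\begin{proof}
Necessity is (\ref{eq:main}). For sufficiency, take $\phi(\bfx)=x_n$ and exponential lifetimes with rates
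$$
\lambda_1=\cdots=\lambda_k=1,\qquad\lambda_{k+1}=\cdots=\lambda_{n-1}=\varepsilon\in\left]0,1\right],\qquad\lambda_n=t.
$$
If $Z_j$ is the $j$th smallest of $X_1,\ldots,X_{n-1}$, then $\oP_j=\E\,e^{-tZ_j}$. This quantity is continuous in $(\varepsilon,t)$ and decreases strictly from $1$ to $0$ as $t$ increases. Hence the equation $\oP_k=a$ has a unique solution $t(\varepsilon)$, which is continuous in $\varepsilon$. We take $t=t(\varepsilon)$.

For $\varepsilon=1$ we have a reference system, so $\oP_l=B_l(B_k^{-1}(a))$. Since $Z_k\leqslant\max(X_1,\ldots,X_k)$, there is $t_0>0$ such that $t(\varepsilon)\geqslant t_0$ for all $\varepsilon$. Since $Z_l\geqslant\min(X_{k+1},\ldots,X_{n-1})$, we get $\oP_l\leqslant n\varepsilon/(n\varepsilon+t_0)$, which tends to $0$ with $\varepsilon$. The intermediate value theorem completes the proof.
\end{proof}

\begin{remark}
\begin{enumerate}
\item[(a)] For $0<\theta<\infty$ the factors in (\ref{eq:B}) are strictly decreasing, so $B_l(\theta)<B_k(\theta)^{l/k}$. Thus (\ref{eq:main}) is strictly stronger than (\ref{eq:ifra}) whenever $0<\oP_k<1$.

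\item[(b)] We have $B_k(1)=1-k/n$. Hence, once $p_1+\cdots+p_k\geqslant k/n$ holds for some $k\geqslant 1$, it holds for every larger $k$, whatever the rates may be.

\item[(c)] Take $\phi(\bfx)=x_n$ and let $\lambda_n\to\infty$. Then $\oP_k\sim k!\,e_k/\lambda_n^k$, where $e_k$ is the $k$th elementary symmetric function of $\lambda_1,\ldots,\lambda_{n-1}$. Therefore $\lambda_n/\theta_k\to\big(e_k/\binom{n-1}{k}\big)^{1/k}$, and Theorem~\ref{thm:main} contains Maclaurin's inequalities as a limiting case. If component $n$ is in series with an arbitrary structure, the same limit gives a weighted inequality for simplicial complexes, which also follows from the work of Frankl, F\"uredi, and Kalai \cite{FraFurKal88}.
\end{enumerate}
\end{remark}

\begin{remark}\label{rem:scope}
\begin{enumerate}
\item[(a)] Every probability vector $\mathbf{p}$ arises from some independent lifetimes. Take $\phi(\bfx)=x_n$, let $X_i$ be uniform on $[2i-1,2i]$ for $i<n$, and give $X_n$ the density $p_k$ on $[2k-2,2k-1]$ for each $k\in[n]$. Even Weibull lifetimes come arbitrarily close to every $\mathbf{p}$ if their shapes may differ: keep $X_n$ exponential, and concentrate the other lifetimes near suitable constants by letting their shape parameters grow.

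\item[(b)] Our proofs use only the distribution of the order of failures. The inequalities therefore remain true for dependent lifetimes that satisfy (\ref{eq:ph}) conditionally on a random function $R$, with fixed rates. Shared frailty models are of this kind.

\item[(c)] The reference system has irrelevant components, but this is inessential unless $(k,l)=(1,n-1)$. Condition (ii) holds with $c=n$ for the coherent structure $\max(x_n,\min_{i<n}x_i)$ if $k\geqslant 2$, and for the coherent structure $\min(x_n,\max_{i<n}x_i)$ if $l\leqslant n-2$.

\item[(d)] Corollary~\ref{cor:range} concerns pairs of tail sums, and we do not characterize the whole $n$-tuple $\mathbf{p}$. For $n\geqslant 4$ the monotonicity of $(\theta_k)$ is not sufficient. Indeed, if $\theta_1=\theta_2=1$, then all the rates are equal, and only finitely many values of $\oP_3$ are possible.
\end{enumerate}
\end{remark}

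Let $N_\theta$ denote the index $N$ of the reference system. Given $X_n$, the variable $N_\theta-1$ is binomial with $n-1$ trials and success probability $1-e^{-X_n}$, and this probability has the beta distribution with parameters $(1,\theta)$. So $N_\theta-1$ is beta-binomial, and
\begin{equation}\label{eq:moments}
\E N_\theta=\frac{n+\theta}{1+\theta},\qquad\mathrm{Var}\,N_\theta=\frac{(n-1)\,\theta\,(n+\theta)}{(1+\theta)^2(2+\theta)}.
\end{equation}

\begin{corollary}\label{cor:convex}
Consider a semicoherent system with proportional hazards such that $\mu=\E N$ lies in $\left]1,n\right[$, and put $\theta=(n-\mu)/(\mu-1)$. Then $\E\,g(N)\leqslant\E\,g(N_\theta)$ for every convex function $g$ on $[n]$. In particular,
$$
\mathrm{Var}\,N\leqslant\frac{\mu(\mu-1)(n-\mu)}{n+\mu-2},
$$
and this bound is attained for every $\mu\in\left]1,n\right[$.
\end{corollary}

\begin{proof}
For $k\in[n-1]$, put $\delta_k=\oP_k-B_k(\theta)$ and $g_k=g(k+1)-g(k)$. By (\ref{eq:moments}) we have $\E N_\theta=\mu$, so $\sum_k\delta_k=0$. By Theorem~\ref{thm:main}, there is $k_0\in\{0,\ldots,n-1\}$ such that $\delta_k\geqslant 0$ for $k\leqslant k_0$ and $\delta_k\leqslant 0$ for $k>k_0$. Since $(g_k)$ is nondecreasing, we can choose $\gamma$ with $g_k\leqslant\gamma$ for $k\leqslant k_0$ and $g_k\geqslant\gamma$ for $k>k_0$. Then
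\begin{equation}\label{eq:abel}
\E\,g(N)-\E\,g(N_\theta)=\sum_{k=1}^{n-1}g_k\,\delta_k=\sum_{k=1}^{n-1}(g_k-\gamma)\,\delta_k\leqslant 0.
\end{equation}
Taking $g(k)=k^2$ and substituting the value of $\theta$ in (\ref{eq:moments}) gives the variance bound. The reference system attains it.
\end{proof}

\section{Consequences for symmetric approximations of structure functions}

In \cite[\S3]{MarMat11} the probability signature is recovered from a least squares problem. Among all symmetric functions $f\colon\{0,1\}^n\to\mathbb{R}$, one minimizes
$$
\|\phi-f\|^2=\sum_{\bfx\in\{0,1\}^n}q(\bfx)\big(\phi(\bfx)-f(\bfx)\big)^2.
$$
The function $\phi^*(\bfx)=\sum_kp_k\,x_{k:n}$ is a solution, and it is the only one when $q>0$. Indeed, the weights sum to $1$ on each level $|\bfx|=n-k$, and $\phi^*$ takes there the mean value $\oP_k$ of $\phi$. Since $\phi$ is Boolean, the residual is
\begin{equation}\label{eq:res}
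\|\phi-\phi^*\|^2=\sum_{k=1}^{n-1}\oP_k(1-\oP_k).
\end{equation}

We now determine how large this residual can be. For unrestricted independent lifetimes its maximum is $(n-1)/4$, as we see by taking $p_1=p_n=1/2$ in Remark~\ref{rem:scope}(a). Under proportional hazards, the asymptotic constant $1/4$ drops to $3-2\sqrt2\approx 0.1716$.

\begin{theorem}\label{thm:ls}
Let $\mathcal{E}_n$ be the supremum of $\|\phi-\phi^*\|^2$ over all $n$-component semicoherent systems with proportional hazards. This supremum is attained by a reference system, and
$$
(3-2\sqrt2)(n-1)\leqslant\mathcal{E}_n<(3-2\sqrt2)\,n.
$$
The residual of the reference system with $\theta=1/\sqrt2$ lies within the same bounds.
\end{theorem}

\begin{proof}
Write $B_k=B_k(\theta)$, and let $D(\theta)=\sum_{k=0}^{n-1}B_k(1-B_k)$ be the residual of the reference system.

Consider any system with proportional hazards. If $\E N\in\{1,n\}$, then $N$ is constant and the residual is $0$. Otherwise, choose $\theta$ and $\delta_k$ as in Corollary~\ref{cor:convex} and its proof. The sequence $(1-2B_k)$ is nondecreasing, so (\ref{eq:res}) and (\ref{eq:abel}) give
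$$
\|\phi-\phi^*\|^2=D(\theta)+\sum_{k=1}^{n-1}(1-2B_k)\,\delta_k-\sum_{k=1}^{n-1}\delta_k^2\leqslant D(\theta).
$$
The function $D$ is positive and continuous on $\left]0,\infty\right[$ and tends to $0$ at both ends. Hence $\mathcal{E}_n=\max_\theta D(\theta)$.

It remains to estimate $D$. By (\ref{eq:moments}) we have $\sum_{k=0}^{n-1}B_k=(n+\theta)/(1+\theta)$. To handle the sum of squares, put $\beta=\theta/2$, $G_n=0$, and
$$
G_k=B_k^2\,\frac{(n-k+\theta)^2}{n-k+\beta}\qquad(0\leqslant k\leqslant n-1).
$$
With $r=n-k$, it follows from (\ref{eq:B}) that $G_{k+1}=B_k^2\,(r-1)^2/(r-1+\beta)$ for $0\leqslant k\leqslant n-1$. Therefore
$$
G_k-G_{k+1}=B_k^2\,(1+2\theta-z_r),\qquad\text{where}\quad z_r=\frac{\beta^2}{r-1+\beta}-\frac{\beta^2}{r+\beta}>0.
$$
We have $G_0=n+3\beta+\beta^2/(n+\beta)$ and $\sum_{r=1}^nz_r=\beta-\beta^2/(n+\beta)$. Summing over $k$ and using $0<B_k\leqslant 1$, we obtain
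$$
n+\frac{3\theta}{2}<(1+2\theta)\sum_{k=0}^{n-1}B_k^2\leqslant n+2\theta.
$$
Consequently,
\begin{equation}\label{eq:D}
\frac{(n-1)\,\theta}{(1+\theta)(1+2\theta)}\leqslant D(\theta)<\frac{n\theta+\theta(\theta-1)/2}{(1+\theta)(1+2\theta)}.
\end{equation}

The function
$$
\frac{\theta}{(1+\theta)(1+2\theta)}=\frac{1}{3+2\theta+1/\theta}
$$
has maximum $3-2\sqrt2$, reached at $\theta=1/\sqrt2$. This proves the lower bound, and it proves that $D(\theta)<(3-2\sqrt2)n$ for $\theta\leqslant 1$. If $\theta>1$ and $n\geqslant 3$, then
$$
n(1+\theta)(1+2\theta)-6n\theta-3\theta(\theta-1)=(\theta-1)\big(n(2\theta-1)-3\theta\big)\geqslant 0,
$$
so (\ref{eq:D}) gives $D(\theta)<n/6<(3-2\sqrt2)n$. Finally, for $n=2$ we have $D(\theta)\leqslant 1/4<2(3-2\sqrt2)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BenPerSal18}
A. Ben-Hamou, Y. Peres, J. Salez, Weighted sampling without replacement, Braz. J. Probab. Stat. 32 (2018) 657--669.

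\bibitem{BolTho87}
B. Bollob\'as, A. Thomason, Threshold functions, Combinatorica 7 (1987) 35--38.

\bibitem{BroCha83}
M. Brown, N.R. Chaganty, On the first passage time distribution for a class of Markov chains, Ann. Probab. 11 (1983) 1000--1008.

\bibitem{ChaYu24}
T.-W. Chao, H.-H.H. Yu, Kruskal--Katona-type problems via the entropy method, J. Combin. Theory Ser. B 169 (2024) 480--506.

\bibitem{DAnDeS15}
A. D'Andrea, L. De Sanctis, The Kruskal--Katona theorem and a characterization of system signatures, J. Appl. Probab. 52 (2015) 508--518; arXiv:1208.4702.

\bibitem{FraFurKal88}
P. Frankl, Z. F\"uredi, G. Kalai, Shadows of colored complexes, Math. Scand. 63 (1988) 169--178.

\bibitem{Leh13}
J. Lehec, Representation formula for the entropy and functional inequalities, Ann. Inst. Henri Poincar\'e Probab. Stat. 49 (2013) 885--899.

\bibitem{MarMat11}
J.-L. Marichal, P. Mathonet, Extensions of system signatures to dependent lifetimes: Explicit expressions and interpretations, J. Multivariate Anal. 102 (2011) 931--936.

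\bibitem{RosShaWei80}
S.M. Ross, M. Shahshahani, G. Weiss, On the number of component failures in systems whose component lives are exchangeable, Math. Oper. Res. 5 (1980) 358--365.

\bibitem{Sam85}
F.J. Samaniego, On closure of the IFR class under formation of coherent systems, IEEE Trans. Reliab. 34 (1985) 69--72.

\bibitem{Yu12}
Y. Yu, On the inclusion probabilities in some unequal probability sampling plans without replacement, Bernoulli 18 (2012) 279--289.

\end{thebibliography}

\end{document}
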